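# On the Convergence of Distributed Exact Sparse Linear Regression over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the dual method of Anh-Nguyen and Uribe for least squares with an $L_0$ constraint over a network. Their main theorem asserts that the agents converge to the optimal sparse regressor whenever it is unique. We show that this statement is false, so it cannot be proved at full strength: in an example with two agents and two features, the local regressors are always at least $4/3$ apart. We then prove two corrected statements by one short argument. The unchanged method reaches approximate consensus if some multiplier makes the optimal regressor the only solution of every local problem, and for almost all data this condition is also necessary. If the agents also dualize the outer products of their regressors, uniqueness alone suffices. In both cases, sparse running averages converge under the original step sizes, and the iterates themselves converge under a small constant step size.

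## I. Introduction

Sparse regression explains observations with a few features. When the samples are held by different agents, one would like to compute the best sparse regressor by communication between neighbors only. Formally, agent $i\in[N]$ holds $X^i\in\mathbb R^{n_i\times p}$ and $Y^i\in\mathbb R^{n_i}$, and the common task is

$$
\min_{\|w\|_0\le k}F(w),\qquad F=\sum_{i=1}^N f_i,\qquad f_i(w)=\frac12\|Y^i-X^iw\|^2+\frac{1}{\gamma N}\|w\|^2, \tag{1}
$$

where $\gamma>0$, $N\ge2$ and $1\le k\le p$.

On one machine, (1) can be solved by the cutting plane method of Bertsimas and Van Parys [2]. Anh-Nguyen and Uribe [1] combine that method with the distributed dual framework of [3]. Their Theorem 3 claims convergence whenever (1) has a unique solution. We disprove this claim and prove corrected versions of it. We know of no earlier correction.

The closest valid result that we know is due to Zhu and Martínez [4, Theorem 3.1]. For a related nonconvex method with relaxed consensus, they obtain primal convergence when the local problems have unique solutions at the dual limit. Recovering primal solutions by averaging is classical in convex programming; see Larsson, Patriksson and Strömberg [5]. Tightening a dual with redundant quadratic constraints goes back to Shor [6]. Cifuentes, Dey and Xu [7] close the gap in binary decompositions by requiring the local copies to agree on monomials, and our modified method uses that device in degree two.

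Our convergence proof adapts the textbook analysis of Uzawa's method [8, Ch. 9], with quadratic growth on the sparse set in place of convexity. The argument in [1] passes through strong duality, Danskin's theorem, convergence of the multipliers and stabilization of the supports. The argument in [4] needs convergence of the multipliers and semicontinuity of the solution map. Ours telescopes one inequality and invokes no external convergence or duality theorem.

Section II gives the algorithm, the counterexample and the corrected theorem. Section III shows that the restrictions placed on the unchanged method are needed, and gives a checkable condition under which the theorem applies to it.

**Notation:** We write $[N]=\{1,\dots,N\}$ and $\Sigma_k=\{w\in\mathbb R^p:\|w\|_0\le k\}$. Superscripts index agents, and $\mathbf w=(w^1,\dots,w^N)$. Norms and inner products are Euclidean (Frobenius for matrices) unless marked otherwise. With $H_i=(X^i)^\top X^i+\frac{2}{\gamma N}I\succ0$ and $b^i=(X^i)^\top Y^i$, we have $f_i(w)=\frac12w^\top H_iw-\langle b^i,w\rangle+f_i(0)$.

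## II. Algorithms and Results

The agents form a connected undirected graph with edge set $E$ and Laplacian $L$. By connectivity, a tuple $(D^1,\dots,D^N)$ has the form $D^i=\sum_jL_{ij}y^j$ exactly when $\sum_iD^i=0$. We assume that (1) has a unique solution $\hat w$, and put $\hat{\mathbf w}=(\hat w,\dots,\hat w)$.

We treat two versions of one method, each specified by a set $C$ and a map $\Phi$.

- **Linear version:** $C=\Sigma_k$ and $\Phi(w)=w$. This is exactly Algorithm 1 of [1].
- **Quadratic version:** $C=\{w\in\Sigma_k:\|w\|\le M\}$ and $\Phi(w)=(w,ww^\top)$, where $M\ge\|\hat w\|$. One may take $M^2=\gamma F(0)$, because $\|\hat w\|^2/\gamma\le F(\hat w)\le F(0)$.

**Algorithm 1.** Start from arbitrary multipliers. At iteration $t=1,2,\dots$, with step size $\alpha_t>0$, each agent $i$ does the following.

1. Compute $D^i_t=\sum_jL_{ij}y^j_t$.
2. Choose any $w^i_t\in\arg\min_{w\in C}\{f_i(w)+\langle D^i_t,\Phi(w)\rangle\}$.
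3. Set $y^i_{t+1}=y^i_t+\alpha_t\sum_jL_{ij}\Phi(w^j_t)$.

The main theorem of [1] is the following statement.

**Claim ([1, Theorem 3]).** *If the solution is unique, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, then the linear version satisfies:*

- **(A)** *For every $\epsilon>0$ there is $T$ with $\Delta_T:=\frac1{|E|}\sum_{(i,j)\in E}\|w^i_T-w^j_T\|\le\epsilon$.*
- **(B)** *$w^i_t\to\hat w$ for every $i$.*

In [1], uniqueness also covers the binary variables that encode the support. Our counterexamples have $\|\hat w\|_0=k$, so they satisfy this requirement too.

**Proposition 1.** *The Claim is false. Take two adjacent agents, $p=2$, $k=1$, $\gamma=1$, and*

$$
X^1=\begin{pmatrix}2&0\\2&0\end{pmatrix},\quad Y^1=\begin{pmatrix}5\\5\end{pmatrix},\qquad X^2=\begin{pmatrix}0&2\\0&2\end{pmatrix},\quad Y^2=\begin{pmatrix}4\\4\end{pmatrix}.
$$

*Then (1) has the unique solution $\hat w=(2,0)$. For any initialization, step sizes and tie-breaking, the linear version has $\|w^1_t-w^2_t\|\ge4/3$ for all $t$.*

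*Proof.* Here $H_1=\operatorname{diag}(9,1)$, $H_2=\operatorname{diag}(1,9)$, and $F(w)=5\|w\|^2-20w_1-16w_2+41$. The minimum of $F$ on the first axis is $21$, attained only at $(2,0)$. On the second axis it is $28.2$.

Fix $t$ and put $u^i=b^i-D^i_t$, so that $u^1+u^2=(20,16)$. Each agent minimizes a function $\frac12(h_1w_1^2+h_2w_2^2)-\langle u,w\rangle$ with $h_1h_2=9$. Its minimum on axis $j$ is $-u_j^2/(2h_j)$. Hence, if the agent chooses axis $j$ with entry $x$, and $l$ is the other axis,

$$
u_j=h_jx,\qquad |u_l|\le\sqrt{h_l/h_j}\,|u_j|=3|x|. \tag{2}
$$

Let $x,x'$ be the entries chosen by agents 1 and 2, and let $\delta=\|w^1_t-w^2_t\|$.

If the agents choose different axes, then $|x|,|x'|\le\delta$. By (2), $20=u^1_1+u^2_1\le9|x|+3|x'|\le12\delta$, so $\delta\ge5/3$.

If they choose the same axis, then $\delta=|x-x'|$, and (2) gives $9x+x'=20$ or $x+9x'=16$. Thus $2$ or $1.6$ lies between $x$ and $x'$, and so $|x|+|x'|\le4+\delta$. The other coordinate gives $16\le3(|x|+|x'|)\le12+3\delta$, so $\delta\ge4/3$. ∎

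**Remark 1.** The example also refutes the zero duality gap asserted in [1, Lemma 1]. Since $0.9(2,0)+0.1(0,2.5)=0.75(2.4,0)+0.25(0,1)$, the multiplier terms cancel when the local objectives are averaged over these points. Every dual value is therefore at most

$$
0.9f_1(2,0)+0.1f_1(0,2.5)+0.75f_2(2.4,0)+0.25f_2(0,1)=20.7975<21.
$$

The four points lie in every big-$M$ box allowed in [1], where $M$ is at least the norm of the unconstrained minimizer $(2,1.6)$. The proof of that lemma fails when it freezes the supports and asserts that the same multiplier remains optimal. A maximizer of a minimum of concave functions need not maximize any one of them.

We now turn to the positive results. Define

$$
g(\mathbf w)^i=\sum_jL_{ij}\Phi(w^j),\qquad f(\mathbf w,y)=\sum_if_i(w^i)+\langle y,g(\mathbf w)\rangle .
$$

Since $L$ is symmetric, Algorithm 1 says that $\mathbf w_t$ minimizes $f(\cdot,y_t)$ over $C^N$ and that $y_{t+1}=y_t+\alpha_tg(\mathbf w_t)$. We have $g(\hat{\mathbf w})=0$, so $f(\hat{\mathbf w},y)=F(\hat w)$ for every $y$. In both versions $\Phi$ is Lipschitz on $C$, so there is $K>0$ with

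$$
\|g(\mathbf w)\|\le K\|\mathbf w-\hat{\mathbf w}\|\qquad(\mathbf w\in C^N). \tag{3}
$$

Call $y^*$ a **certificate** if the quadratic function $f(\cdot,y^*)$ is strictly convex and $\hat{\mathbf w}$ is its only minimizer on $C^N$. In the linear version strict convexity is automatic. The agents never need to know a certificate.

**Lemma 2.** *The quadratic version always has a certificate.*

*Proof.* Let $\bar H$ and $\bar b$ be the means of the $H_i$ and the $b^i$. The pairs $D^i=(b^i-\bar b,\ \frac12(\bar H-H_i))$ sum to zero, so $D^i=\sum_jL_{ij}y^{*j}$ for some $y^*$. Then $f(\mathbf w,y^*)=\frac1N\sum_iF(w^i)$. This function is strictly convex, and its only minimizer on $C^N$ is $\hat{\mathbf w}$. ∎

**Lemma 3.** *In either version, for each certificate $y^*$ there is $c>0$ such that $f(\mathbf w,y^*)\ge F(\hat w)+c\|\mathbf w-\hat{\mathbf w}\|^2$ on $C^N$.*

*Proof.* Put $q=f(\cdot,y^*)-F(\hat w)$. Since $q$ is a strictly convex quadratic, there is $m>0$ with

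$$
q(\mathbf w)\ge\langle\nabla q(\hat{\mathbf w}),\mathbf w-\hat{\mathbf w}\rangle+m\|\mathbf w-\hat{\mathbf w}\|^2 .
$$

Fixing $k$ allowed coordinates for each agent writes $C^N$ as a finite union of closed convex sets $P$, and it suffices to treat each one. If $\hat{\mathbf w}\in P$, the linear term is nonnegative on $P$ by optimality. Otherwise $q(\mathbf w)/\|\mathbf w-\hat{\mathbf w}\|^2$ is continuous and positive on $P$ and exceeds $m/2$ outside a ball, so its infimum is positive. ∎

Each agent can maintain the running average $\bar w^i_T=\sum_{t\le T}\alpha_tw^i_t\big/\sum_{t\le T}\alpha_t$. Let $\tilde w^i_T$ be a nearest point of $\Sigma_k$ to this average, obtained by keeping $k$ entries of largest magnitude. This requires no extra communication.

**Theorem 4.** *Assume that (1) has a unique solution $\hat w$. Run the quadratic version, or run the linear version on an instance that has a certificate. The initialization and tie-breaking are arbitrary.*

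*(a) Suppose that $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, as is the case for the step sizes in the Claim. Then (A) holds, and*

$$
\|\tilde w^i_T-\hat w\|^2=O\Big(1\Big/\sum_{t\le T}\alpha_t\Big)\qquad\text{for every } i.
$$

*In particular, both (A) and (B) hold for the $k$-sparse regressors $\tilde w^i_T$.*

*(b) If, in addition, some certificate is a cluster point of $(y_t)$, then (B) holds for the iterates $w^i_t$.*

*(c) For every sufficiently small constant step size, (A) and (B) hold for the iterates $w^i_t$.*

*Proof.* Take a certificate $y^*$, given by Lemma 2 or by hypothesis, and its constant $c$ from Lemma 3. Put $e_t=\|\mathbf w_t-\hat{\mathbf w}\|$. Since $\mathbf w_t$ minimizes $f(\cdot,y_t)$, we have $f(\mathbf w_t,y_t)\le F(\hat w)$. Therefore

$$
\langle y^*-y_t,\ g(\mathbf w_t)\rangle=f(\mathbf w_t,y^*)-f(\mathbf w_t,y_t)\ge ce_t^2. \tag{4}
$$

Whenever $\alpha_t\le c/K^2$, inequalities (3) and (4) give

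$$
\|y_{t+1}-y^*\|^2\le\|y_t-y^*\|^2-2c\alpha_te_t^2+K^2\alpha_t^2e_t^2\le\|y_t-y^*\|^2-c\alpha_te_t^2. \tag{5}
$$

In all three cases this applies for all large $t$. Telescoping yields

$$
R:=\sum_{t\ge1}\alpha_te_t^2<\infty .
$$

(a) Since $\sum_t\alpha_t=\infty$, we get $\liminf_t e_t=0$. As $\Delta_t\le2e_t$, (A) follows. Because $\hat w\in\Sigma_k$, we have $\|\tilde w^i_T-\bar w^i_T\|\le\|\hat w-\bar w^i_T\|$. By the triangle and Jensen inequalities,

$$
\|\tilde w^i_T-\hat w\|^2\le4\|\bar w^i_T-\hat w\|^2\le4R\Big/\sum_{t\le T}\alpha_t .
$$

(b) Take $y^*$ to be the cluster point. By (5), $\|y_t-y^*\|$ is eventually nonincreasing, so it tends to $0$. By (3) and (4), $ce_t\le K\|y_t-y^*\|\to0$.

(c) For a constant step size at most $c/K^2$, the bound $R<\infty$ gives $e_t\to0$. ∎

Part (b) is the situation that the proof in [1] takes for granted, and it is the analogue of [4, Theorem 3.1]. The threshold in part (c) depends on the instance.

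For the quadratic version, part (a) recovers both conclusions of the Claim under the Claim's own hypotheses, but for a modified method. The modification has costs. Each multiplier has $p+p^2$ entries, and a bound $M$ is needed. The local objectives may also be indefinite. Their minima exist because $C$ is compact, but the local solver of [1] does not apply as it stands.

## III. Sharpness for the Linear Version

This section concerns only the unchanged method of [1], and it is not used in the proof of Theorem 4. We first show that (B) can fail even when a certificate exists. Thus adding a zero duality gap to the hypotheses would not rescue the Claim, and the averages in Theorem 4(a) cannot be replaced by the iterates.

**Proposition 5.** *Take two adjacent agents, $p=2$, $k=1$, $\gamma=1$, $X^1=X^2=I$, $Y^1=(12,10)$ and $Y^2=(4,-2)$. The unique solution is $\hat w=(4,0)$, and a certificate exists. With zero initial multipliers, $\alpha_t=1/(2t+2)$ and any tie-breaking, $\|w^1_t-\hat w\|\ge4$ for infinitely many $t$.*

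*Proof.* Agent $i$ keeps an entry of largest magnitude of $z^i=(Y^i-D^i)/2$. The choice $D^1=-D^2=(4,6)$ gives $z^1=z^2=(4,2)$, so $(4,0)$ is the only solution of both local problems. Summing the local objectives shows that it is the only solution of (1). Hence this choice gives a certificate.

Along the run, $z^1_t+z^2_t=(8,4)$ and $z^1_{t+1}=z^1_t-\alpha_t(w^1_t-w^2_t)$. Write $z^1_t=(4+a_t,\,4+d_t)$ and $z^2_t=(4-a_t,\,-d_t)$, so that $a_1=2$ and $d_1=1$. We prove by induction that

$$
a_t\ge2/t,\qquad d_t>0,\qquad a_t+d_t\le3. \tag{6}
$$

Under (6), agent 2 chooses $w^2_t=(4-a_t,0)$. If agent 1 chooses the first axis, then $a_t\ge d_t$, and

$$
a_{t+1}=\tfrac{t}{t+1}a_t,\qquad d_{t+1}=d_t .
$$

If it chooses the second axis, then $d_t\ge a_t\ge2/t$, and

$$
a_{t+1}=a_t+\alpha_t(4-a_t)\ge a_t,\qquad d_{t+1}=(1-\alpha_t)d_t-4\alpha_t\ge\tfrac1{t(t+1)},
$$

with $a_{t+1}+d_{t+1}=(1-\alpha_t)(a_t+d_t)$. Both cases preserve (6).

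Suppose that agent 1 chose the first axis for all large $t$. Then $a_t\to0$ while $d_t$ stays at a positive constant, contradicting $a_t\ge d_t$. So the first entry of $w^1_t$ is zero infinitely often. ∎

Next, we show that the certificate hypothesis is necessary for (A) outside a null set of data.

**Proposition 6.** *Fix the graph, $k$, $\gamma$ and the observations $Y^i$. For Lebesgue-almost every $X=(X^1,\dots,X^N)$, the following holds: if (1) has a unique solution and some run of the linear version satisfies (A), then a certificate exists.*

*Proof.* We first show, for every $X$, that (A) forces $\hat{\mathbf w}$ to minimize $f(\cdot,y)$ on $\Sigma_k^N$ for some $y$. Choose a sequence of iterations, with repetitions allowed, along which $\Delta_t\to0$, and suppress the index $t$. By connectivity, $\eta:=\max_i\|w^i-w^1\|\to0$.

Put $u^i=b^i-D^i$. Optimality of $w^i$ among its scalar multiples gives $\langle u^i,w^i\rangle=(w^i)^\top H_iw^i$. Comparison with the best point on axis $j$ then gives $(u^i_j)^2\le(H_i)_{jj}\,(w^i)^\top H_iw^i$. Hence $\|u^i\|\le B\|w^i\|$ for a constant $B$, and

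$$
\sum_i(w^i)^\top H_iw^i=\Big\langle\sum_ib^i,\ w^1\Big\rangle+\sum_i\langle u^i,w^i-w^1\rangle\le\Big(\Big\|\sum_ib^i\Big\|+NB\eta\Big)\|\mathbf w\| .
$$

Thus the $w^i$ and the $D^i$ are bounded, and we pass to a convergent subsequence. In the limit the $D^i$ sum to zero, and a single vector $v\in\Sigma_k$ solves all the local problems. Summing gives $F(v)\le F(\hat w)$, so $v=\hat w$.

It remains to exclude ties. If $k=p$, strict convexity does so. Otherwise fix $S\subset[p]$ with $|S|=k$. Call $X$ *$S$-exact* if there are a vector $v$ supported in $S$ and vectors $D^i$ summing to zero such that $v$ minimizes every $f_i+\langle D^i,\cdot\rangle$ on $\Sigma_k$. Call $X$ *strictly $S$-exact* if they can be chosen with $v$ the only minimizer of each. Strict exactness yields a certificate.

Let $X$ be $S$-exact and $0<\theta<1$. Let $Q$ be diagonal, with entries $1$ on $S$ and $\theta$ elsewhere. For the data $X^iQ$ and the multiplier $QD^i$, the local objective is

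$$
f_i(Qw)+\langle D^i,Qw\rangle+\frac{1-\theta^2}{\gamma N}\|w_{S^c}\|^2 .
$$

Since $Q\Sigma_k=\Sigma_k$ and $Qv=v$, every $w\in\Sigma_k$ with $w_{S^c}\neq0$ is strictly worse than $v$. Strict convexity excludes other minimizers supported in $S$. So the scaled data are strictly $S$-exact.

Consequently, the set of data that are $S$-exact but not strictly so meets each ray $\{(X_S,\theta X_{S^c}):\theta>0\}$ at most once. This set is defined by quantified polynomial inequalities, so it is semialgebraic by the Tarski–Seidenberg theorem, and hence measurable. By Fubini's theorem, with polar coordinates for $X_{S^c}$, it is null. Taking the union over the finitely many $S$ completes the proof. ∎

Finally, a certificate exists when the nonzero coefficients dominate the gradient. This condition is of the same type as the centralized exactness conditions in [9] and [10].

**Proposition 7.** *Let $\mu_i=\lambda_{\min}(H_i)$ and $\mu=\sum_i\mu_i$. If the support $S$ of $\hat w$ has size $k$ and $\|\nabla F(\hat w)\|_\infty\le\theta\mu\min_{j\in S}|\hat w_j|$ for some $\theta<1$, then the linear version has a certificate.*

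*Proof.* The vector $r=\nabla F(\hat w)$ vanishes on $S$. The vectors $D^i=(\mu_i/\mu)r-\nabla f_i(\hat w)$ sum to zero. Given $w\in\Sigma_k$, match each $j\in\operatorname{supp}(w)\setminus S$ with a distinct $j'\in S\setminus\operatorname{supp}(w)$. Then $|r_jw_j|\le\frac{\theta\mu}2(w_j^2+\hat w_{j'}^2)$, and summing gives $\langle r,w-\hat w\rangle\ge-\frac{\theta\mu}2\|w-\hat w\|^2$. Therefore

$$
f_i(w)-f_i(\hat w)+\langle D^i,w-\hat w\rangle\ge\frac{\mu_i}{\mu}\langle r,w-\hat w\rangle+\frac{\mu_i}2\|w-\hat w\|^2\ge\frac{(1-\theta)\mu_i}{2}\|w-\hat w\|^2 ,
$$

so $\hat w$ is the only solution of each local problem. ∎

## IV. Conclusion and Future Research

Uniqueness of the sparse regressor implies neither conclusion of [1, Theorem 3]. For the method and step sizes of [1], approximate consensus is equivalent, for almost all data, to the existence of a certificate. Even with a certificate, the iterates may leave the optimal support infinitely often. Averaging or a small constant step size restores convergence, and quadratic multipliers provide a certificate whenever the solution is unique. All the convergence statements follow from inequality (5).

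We leave two questions open. Can the gap always be closed while keeping the local objectives convex, so that outer approximation still applies? Does the quadratic version converge without averaging for standard step sizes such as $\alpha_t=1/t$?
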